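# THE RIGIDITY OF THE BOX CONVOLUTION AND THE DILWORTH TRUNCATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** The box convolution intersects a bisubmodular polytope $P$ with a box. The Dilworth truncation replaces $P$ by
$$P\ominus K=\{x\mid x+K\subseteq P\},$$
where $K$ is an $\ell_1$ ball. We determine how far this pair of operations extends. Let $n\ge3$, and let $K\subseteq\mathbb R^n$ be any compact convex set with nonempty interior. Consider a class of polytopes that has a full-dimensional member, is not a direct product, and is closed under translations, faces, Minkowski sums, intersections with boxes, and $P\mapsto P\ominus K$. We show that, up to a scaling of the coordinates, its edge directions are those of generalized polymatroids, those of bisubmodular polytopes, or all directions defined over a subfield of $\mathbb R$. We also find every possible $K$. In the bisubmodular case with $n\ge4$ it must be an $\ell_1$ ball. Moreover, for an irreducible root system of rank at least three, the generalized Coxeter permutahedra are closed under $\ominus K$ for some compact convex $K$ with more than one point exactly in types $A$, $B$ and $C$.

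**Key words:** *bisubmodular functions, box convolution, Dilworth truncation, Minkowski difference, root systems*

**Mathematics Subject Classification:** *90C27, 52B40, 20F55*

## 1 Introduction

Convolution with a modular function and the Dilworth truncation are two basic constructions for submodular functions (see [5, 9]). Fujishige and Patkar [12] studied both for bisubmodular functions (also see [11]). Their result on the box convolution was reproved and applied to delta-matroids by Eur, Fink, Larson and Spink [6].

Bisubmodular polyhedra have themselves been generalized. The polybasic polyhedra of Fujishige, Makino, Takabatake and Kashiwabara [10] allow any edge vector with at most two nonzero components. Ardila, Castillo, Eur and Postnikov [2] developed submodular functions for every finite reflection group, and Iwamasa [14] recently developed discrete convex analysis over the classical root systems. It is natural to ask which classes of polytopes carry the two operations of [12]. Geometrically, the ordinary Dilworth truncation is the Minkowski difference with a simplex (cf. [16]), and the bisubmodular one is the Minkowski difference with a cross-polytope. Another class might need another convex set $K$, so we let both the class and $K$ vary.

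We consider classes of polytopes in dimension $n\ge3$ that have a full-dimensional member and are closed under translations, faces and Minkowski sums. For every $K$ with nonempty interior we determine the possible edge directions of such a class that is closed under both operations (Theorem 4.5). We obtain three limits on extending [12].

- The class cannot be enlarged without losing its structure. If it properly contains the bisubmodular polytopes, then it contains every rational polytope lying in a coordinate hyperplane (Corollary 4.6).
- The truncation cannot be varied. For $n\ge4$, only $\ell_1$ balls preserve the bisubmodular polytopes (Theorem 4.4).
- The root system cannot be replaced by one of type $D$, $E$, $F$ or $H$. There only single points $K$ preserve the class, even if the box convolution is given up (Theorem 5.1).

Danilov and Koshevoy [3] also classify classes of polyhedra through their edge directions, but under integrality conditions, which we do not impose. The alternative between a group and a field in Theorem 3.2 is modeled on the one between Dowling geometries [4] and projective geometries in the theorem of Kahn and Kung [15]. The assertion that the $\ell_1$ truncation preserves bisubmodular polyhedra comes from [12]. We prove it for polytopes because the formula used there is incorrect (Remark 4.3).

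Section 2 fixes the notation. Section 3 describes what the box convolution alone implies, and Section 4 adds the truncation. Section 5 deals with the other root systems.

## 2 Basic Definitions

Let $E=\{1,\dots,n\}$, and let $e_i$ $(i\in E)$ be the unit vectors of $\mathbb R^E$. A *signed set* is a vector $X\in 3^E=\{0,\pm1\}^E$, and $|X|$ is the size of its support. Signed sets are *disjoint* if their supports are. Let $X\sqcup Y$ be the componentwise sign of $X+Y$, and put $X\sqcap Y=X+Y-(X\sqcup Y)$. A function $f:3^E\to\mathbb R$ is *bisubmodular* if
$$f(X)+f(Y)\ge f(X\sqcup Y)+f(X\sqcap Y)\qquad(X,Y\in3^E).\tag{2.1}$$
When $f(0)=0$, its *bisubmodular polytope* is $\mathrm P_*(f)=\{x\mid\forall X\in3^E:\langle X,x\rangle\le f(X)\}$.

A *direction set* is a set $R\subseteq\mathbb R^E$ closed under multiplication by real numbers. Let $\mathcal P(R)$ be the class of nonempty polytopes whose edge vectors belong to $R$. We use the following direction sets.

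- $R_A$ consists of the multiples of the vectors $e_i$ and $e_i-e_j$.
- $R_B$ consists of the multiples of the vectors $e_i$ and $e_i\pm e_j$.
- $R_{\mathbb F}$ consists of the real multiples of the vectors in $\mathbb F^E$, where $\mathbb F$ is a subfield of $\mathbb R$.

It is known that $\mathcal P(R_B)$ is the class of bisubmodular polytopes (see [1, 2, 6]). By linear algebra, $\mathcal P(R_{\mathbb F})$ consists of the polytopes defined by inequalities with coefficient vectors in $\mathbb F^E$ and real right-hand sides.

The members of $\mathcal P(R_A)$ are the bounded *generalized polymatroids*. Put $E_0=E\cup\{0\}$ and extend each $x\in\mathbb R^E$ by $x(0)=-\sum_{i\in E}x(i)$. For $S\subseteq E_0$ define $a_S\in\mathbb R^E$ by $\langle a_S,x\rangle=\sum_{i\in S}x(i)$. Two sets $S,T\subseteq E_0$ *cross* if $S\cap T$, $S\setminus T$, $T\setminus S$ and $E_0\setminus(S\cup T)$ are nonempty. By Fujishige's theorem on crossing families ([8]; also see [7, 9]), $\mathcal P(R_A)$ consists of the nonempty sets
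$$\{x\mid \langle a_S,x\rangle\le g(S)\ \ (\emptyset\ne S\subsetneq E_0)\},\tag{2.2}$$
where $g$ is real-valued and $g(S)+g(T)\ge g(S\cap T)+g(S\cup T)$ for all crossing $S,T$.

Throughout, $K$ is a nonempty compact convex set, and $h(a)=\max\{\langle a,x\rangle\mid x\in K\}$ is its support function. The *truncation* of $P$ by $K$ is the Minkowski difference $P\ominus K=\{x\mid x+K\subseteq P\}$. For any system of inequalities we have
$$\{x\mid\forall a\in N:\langle a,x\rangle\le b_a\}\ominus K=\{x\mid\forall a\in N:\langle a,x\rangle\le b_a-h(a)\}.\tag{2.3}$$
The support function of the unit $\ell_1$ ball $\Diamond$ equals $1$ on every nonzero signed set. Hence, if $f$ is bisubmodular and $f(0)=-\lambda<0$, then
$$\{x\mid\forall X\in3^E\setminus\{0\}:\langle X,x\rangle\le f(X)\}=\mathrm P_*(f+\lambda)\ominus\lambda\Diamond.\tag{2.4}$$
This is the polyhedron of the Dilworth truncation in [12].

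We consider two conditions on a class $\mathcal C$ of nonempty polytopes in $\mathbb R^E$.

**(C1)** $\mathcal C$ has a full-dimensional member and is closed under translations, Minkowski sums, and taking nonempty faces.

**(C2)** If $P\in\mathcal C$ and $w^-\le w^+$, then $\{x\in P\mid w^-\le x\le w^+\}$ is empty or belongs to $\mathcal C$.

We call $\mathcal C$ *box-closed* if it satisfies both. We say that $\mathcal C$ *admits* $K$ if $P\ominus K$ is empty or belongs to $\mathcal C$ for every $P\in\mathcal C$.

Let $R(\mathcal C)$ be the set of multiples of edge vectors of members of $\mathcal C$. Under (C1), for each $r\in R(\mathcal C)$ the class contains segments $[0,tr]$ with arbitrarily large $t$. We do not assume that $\mathcal C=\mathcal P(R(\mathcal C))$.

## 3 Classes Closed under the Box Convolution

We first express (C2) in terms of edge directions.

**Lemma 3.1.** *If $\mathcal C$ is box-closed, then $R=R(\mathcal C)$ contains every $e_i$ and satisfies*
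$$s(i)\,r-r(i)\,s\in R\qquad(r,s\in R,\ i\in E).\tag{3.1}$$
*Conversely, if a direction set $R$ has these two properties, then $\mathcal P(R)$ is box-closed.*

*Proof.* A full-dimensional member of $\mathcal C$ contains a small full-dimensional box, which belongs to $\mathcal C$ by (C2). So $e_i\in R$. If the vector in (3.1) is nonzero, then $r$ and $s$ are independent, and $\mathcal C$ contains a parallelogram with sides parallel to them. Its section by the hyperplane $x(i)=c$ through its center belongs to $\mathcal C$ and is a segment parallel to that vector.

Conversely, $\mathcal P(R)$ satisfies (C1), since each edge of a Minkowski sum is parallel to an edge of a summand. For (C2) it suffices to cut $P\in\mathcal P(R)$ by one half-space bounded by $x(i)=c$. An edge of the result is either part of an edge of $P$ or the section of a two-dimensional face of $P$ by this hyperplane. In the latter case apply (3.1) to two nonparallel edges of that face. $\square$

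Let $\mathcal C$ be box-closed and $R=R(\mathcal C)$. Taking $s=e_i$ in (3.1) shows that $R$ is closed under setting components to zero. For $i\ne j$ define
$$\Gamma_{ij}=\{\gamma\ne0\mid e_i-\gamma e_j\in R\}.$$
Then (3.1) gives
$$\Gamma_{ji}=\Gamma_{ij}^{-1},\qquad\Gamma_{ij}\Gamma_{jk}\subseteq\Gamma_{ik}\qquad(i,j,k\text{ distinct}).\tag{3.2}$$
Thus $E$ splits into blocks $E_1,\dots,E_p$ such that $\Gamma_{ij}\neq\emptyset$ exactly when $i$ and $j$ lie in the same block. Every vector of $R$ is supported in one block. We call $\mathcal C$ *connected* if $p=1$.

It is enough to study connected classes. Indeed, the normal fan of $P\in\mathcal C$ is refined by the arrangement of hyperplanes orthogonal to its edges. Crossing a hyperplane that belongs to $E_l$ changes only the $E_l$-part of the optimal vertex. So $P$ is the product of its projections to the blocks. By (C1), $\mathcal C$ is then the direct product of its projections, which are connected box-closed classes. By (2.3), it admits $K$ if and only if each factor admits the corresponding projection of $K$.

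For $n\le2$, every $\mathcal P(R)$ with $R$ containing the unit vectors is box-closed and admits every $K$. So we assume $n\ge3$.

A *scaling* is a nonsingular diagonal linear map. We have the following theorem.

**Theorem 3.2.** *Let $n\ge3$, let $\mathcal C$ be box-closed and connected, and put $R=R(\mathcal C)$. After a scaling, one of the following holds.*

(a) *For a subgroup $\Gamma$ of $\mathbb R\setminus\{0\}$, the set $R$ consists of the multiples of $e_i$ and $e_i-\gamma e_j$ $(i\neq j,\ \gamma\in\Gamma)$.*

(b) *For a subfield $\mathbb F$ of $\mathbb R$, we have $R\subseteq R_{\mathbb F}$, and $R$ contains every vector of $\mathbb F^E$ that has a zero component.*

*No scaling is needed if $R\supseteq R_A$.*

*Proof.* Scale so that $1\in\Gamma_{1j}$ for all $j\ne1$. By (3.2), every $\Gamma_{ij}$ contains $1$. Hence $\Gamma_{ij}\subseteq\Gamma_{ik}$ and $\Gamma_{jk}\subseteq\Gamma_{ik}$ for all distinct $i,j,k$. Since $n\ge3$, all the $\Gamma_{ij}$ equal one set $\Gamma$, which is a group by (3.2). If no vector of $R$ has three nonzero components, we have (a).

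Otherwise we may assume that some $r\in R$ has support $\{1,2,3\}$ and $r(3)=1$. Its restrictions to pairs show that $-r(2)/r(1)$, $-r(3)/r(2)$ and $-r(1)/r(3)$ belong to $\Gamma$. So does their product $-1$. Therefore every ratio of two nonzero components of a vector of $R$ lies in $\Gamma$. From (3.1) we also have
$$s+s(i)(\gamma e_j-e_i)\in R\qquad(s\in R,\ i\ne j,\ \gamma\in\Gamma).\tag{3.3}$$
In particular $(r(1)+\gamma r(2))e_1+e_3\in R$, so that $r(1)+\gamma r(2)\in\Gamma\cup\{0\}$ for all $\gamma\in\Gamma$. Dividing by $r(1)$, we get $1+\Gamma\subseteq\Gamma\cup\{0\}$. Hence $\mathbb F=\Gamma\cup\{0\}$ is a field, and $R\subseteq R_{\mathbb F}$.

Operation (3.3) can move a nonzero component to any zero position and multiply it by any element of $\Gamma$. So, for $m\le n-1$, if $R$ contains one vector with support size $m$, then it contains all such vectors of $\mathbb F^E$. One exists for each $m\le3$. If one exists for some $m$ with $3\le m\le n-2$, then $R$ contains $e_1+\dots+e_m$ and $e_m+e_{m+1}+e_{m+2}$. By (3.1) it contains their difference, which has support size $m+1$. Induction gives (b). $\square$

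The next lemma shows how large a class with the directions of a field must be.

**Lemma 3.3.** *Let $n\ge3$, and let $\mathcal C$ be box-closed with $R(\mathcal C)=R_{\mathbb F}$. Then $\mathcal C$ contains every member of $\mathcal P(R_{\mathbb F})$ that lies in a coordinate hyperplane.*

*Proof.* Suppose that $r\in R_{\mathbb F}$ and $r(i)\ne0$. The projection along $r$ onto the hyperplane $x(i)=0$ preserves $\mathcal C$, since it amounts to adding a long segment and applying (C2).

Consider the hyperplane $H$ given by $x(n)=0$. Take distinct $i,j<n$ and $\gamma\in\mathbb F$. Project along $e_i-\gamma e_j-e_n$ onto $x(i)=0$, and then along $e_n-e_i$ onto $H$. On $H$ the composition is the shear $x\mapsto x+\gamma x(i)e_j$. These shears generate $\mathrm{SL}_{n-1}(\mathbb F)$, which is transitive on the nonzero linear forms over $\mathbb F$ because $n-1\ge2$.

By (C2), the members of $\mathcal C$ in $H$ are therefore closed under nonempty intersection with any half-space whose normal lies in $\mathbb F^E$. Starting from a large box in $H$, we obtain every required polytope. $\square$

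## 4 Classes Closed under the Dilworth Truncation

Given a class $\mathcal C$, call a set $N$ of vectors *flat* if its orthogonal complement $N^\perp$ is spanned by vectors of $R(\mathcal C)$. All our restrictions on $K$ come from the following lemma. Its inequality resembles the wall-crossing inequalities of [2] with the direction reversed, and we will play it against the convexity of $h$.

**Lemma 4.1.** *Suppose that $\mathcal C$ satisfies* (C1) *and admits $K$. Let $N$ consist of vectors $u_1,\dots,u_k,v_1,v_2,z_1,\dots,z_m$ $(k\ge2,\ m\ge0)$ such that $N\setminus\{v_2\}$ is linearly independent and*
$$u_1+\dots+u_k=v_1+v_2.$$
*Suppose that*

(i) *$N$, every $N\setminus\{u_i,v_j\}$, and every $N\setminus\{z_l\}$ are flat, and*

(ii) *$N\setminus\{v_1,v_2\}$ is not flat.*

*Then*
$$h(u_1)+\dots+h(u_k)\le h(v_1)+h(v_2).\tag{4.1}$$

*Proof.* Put $D=\{x\mid\forall a\in N:\langle a,x\rangle\le0\}$. The map $x\mapsto(-\langle a,x\rangle)_{a\in N}$ has kernel $N^\perp$. It sends $D$ onto the cone of nonnegative vectors whose $u$-components and $v$-components have the same sum. This cone is generated by the characteristic vectors of the sets $\{u_i,v_j\}$ and $\{z_l\}$.

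The preimage of the line through such a generator is $(N\setminus\{u_i,v_j\})^\perp$ or $(N\setminus\{z_l\})^\perp$. By (i), each generator is thus the image of a vector of $R(\mathcal C)$, and the kernel is spanned by vectors of $R(\mathcal C)$. Hence $D$ is generated as a cone by finitely many $r_j\in R(\mathcal C)$. By (C1), $\mathcal C$ contains zonotopes $Q=\sum_j[0,t_jr_j]$ with all $t_j$ arbitrarily large. We can choose such a $Q$ to agree with $D$ on any prescribed bounded set.

Suppose that $\delta=\sum_ih(u_i)-h(v_1)-h(v_2)>0$. Choose $x$ with
$$\langle u_i,x\rangle=-h(u_i),\qquad\langle z_l,x\rangle=-h(z_l),\qquad\langle v_1,x\rangle=-h(v_1)-\delta/2$$
for all $i$ and $l$. Then $\langle v_2,x\rangle=-h(v_2)-\delta/2$. By (2.3), $x$ belongs to $D\ominus K$, and the inequalities tight at $x$ are exactly those of $N\setminus\{v_1,v_2\}$.

For large $Q$, the polytope $Q\ominus K\in\mathcal C$ agrees with $D\ominus K$ near $x$. So it has a face whose affine hull is a translate of $(N\setminus\{v_1,v_2\})^\perp$. The edge vectors of this face span that subspace, which contradicts (ii). $\square$

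Unless vectors $z_l$ are specified, we use Lemma 4.1 with $m=0$.

When $R(\mathcal C)=R_B$, a set is flat if and only if its span is an intersection of hyperplanes of the forms $a(i)=0$ and $a(i)=\pm a(j)$. Equivalently, its span has a basis of disjoint signed sets. The next lemma is proved by uncrossing, in the manner used for generalized polymatroids by Frank and Tardos [7].

**Lemma 4.2.** *Suppose that $h(X)=\lambda$ for $1\le|X|<n$ and $h(X)=\mu$ for $|X|=n$ $(X\in 3^E)$. If $\mu=\lambda$ or $n=3$, then $\mathcal P(R_B)$ admits $K$.*

*Proof.* Let $x$ be a relative interior point of an edge of $\mathrm P_*(f)\ominus K$. The function $\sigma(X)=f(X)-\langle X,x\rangle$ is bisubmodular, and $\sigma\ge h$ on $3^E$. Put $\mathcal T=\{X\ne0\mid\sigma(X)=h(X)\}$. The direction of the edge spans $\mathcal T^\perp$, so we must show that $\mathcal T$ is flat.

For disjoint signed sets $X,Y,Z$, add the inequalities (2.1) for the three pairs
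$$(X+Y,\ Y+Z),\qquad(Z-X,\ Y+Z),\qquad(X+Y+Z,\ -X+Y+Z).$$
The result is
$$\sigma(X+Y)+\sigma(Z-X)\ge\sigma(Y)+\sigma(Z).\tag{4.2}$$

First let $\mu=\lambda$. Represent a given vector of the cone generated by $\mathcal T$ as $\sum_{U\in\mathcal T}y_UU$ with $y\ge0$. Choose $y$ to minimize $\sum y_U|U|$ and, subject to this, to maximize $\sum y_U|U|^2$. Let $U,V$ be distinct members of the support of $y$.

- Suppose that $U\sqcap V\ne0$. Then $U\sqcup V$ and $U\sqcap V$ belong to $\mathcal T$ by (2.1). Move a small weight from $U,V$ to these two. This lowers the first sum if $U$ and $V$ have opposite signs somewhere. Otherwise it keeps the first sum and raises the second, unless the supports of $U$ and $V$ are nested.
- Suppose that $U\sqcap V=0$. Write $U=X+Y$ and $V=Z-X$ with $X,Y,Z$ disjoint. If all three are nonzero, then $Y,Z\in\mathcal T$ by (4.2), and moving weight to $Y,Z$ lowers the first sum.

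So the support of $y$ has the following property:

$(*)$ any two members are disjoint, or one of them is a restriction of the other or of its negative.

The cones of the finitely many subfamilies with property $(*)$ cover the cone of $\mathcal T$. Hence one of these subfamilies has the same span as $\mathcal T$. Take a member $U$ of it with minimal support, and subtract $\pm U$ from each other member not disjoint from $U$. This restricts the other members to the complement of the support of $U$ and preserves $(*)$. By induction, the span has a basis of disjoint signed sets.

Next let $n=3$. Convexity of $h$ gives $\mu\ge\lambda$. The family $\mathcal T$ spans a plane, and it is flat if it contains some $\pm e_i$. Suppose that it contains none, and take independent $U,V\in\mathcal T$ with $2\le|U|\le|V|$. The plane is flat if $U$ and $V$ have the same support, or if $U$ is a restriction of $\pm V$.

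In the remaining cases there are disjoint $X,Y,Z$ of size one such that $U=X+Y$ and $V$ is $X+Z$, $Z-X$, or $X-Y+Z$. We then have, respectively,
$$\begin{aligned}
2\lambda&=\sigma(U)+\sigma(V)\ge\sigma(X)+\sigma(X+Y+Z),\\
2\lambda&=\sigma(U)+\sigma(V)\ge\sigma(Y)+\sigma(Z),\\
2\lambda+\mu&=2\sigma(U)+\sigma(V)\ge\sigma(U)+\sigma(X+Z)+\sigma(X)\ge2\sigma(X)+\sigma(X+Y+Z).
\end{aligned}$$
Each of these puts $X$ or $Y$ in $\mathcal T$, a contradiction. $\square$

**Remark 4.3.** In [12, (4.11)] the truncated function $\hat f(X)$ is defined as the minimum of $\sum_if(X_i)$ over the partitions of $X$ into disjoint nonzero signed sets, with $\hat f(0)=0$. Theorem 4.1 of [12] states that $\hat f$ is bisubmodular whenever (2.4) is nonempty. This fails already for $n=2$.

Let $f(X)=2$ if $X$ has a positive component, and $f(X)=-1$ otherwise. Then $f+1$ is the support function of the triangle with vertices $0,3e_1,3e_2$, so $f$ is bisubmodular. The point $(1,1)$ belongs to (2.4). However,
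$$\hat f(e_1+e_2)+\hat f(-e_2)=1<2=\hat f(e_1)+\hat f(0).$$
Lemma 4.2 shows that a nonempty polytope (2.4) is nevertheless bisubmodular.

We can now find all truncations of the two classical classes.

**Theorem 4.4.** *Let $n\ge3$, and let $K$ be a nonempty compact convex set.*

(A) *$\mathcal P(R_A)$ admits $K$ if and only if*
$$h(a_S)+h(a_T)\le h(a_{S\cap T})+h(a_{S\cup T})\quad\text{for all crossing }S,T\subseteq E_0.\tag{4.3}$$

(B) *For $n\ge4$, $\mathcal P(R_B)$ admits $K$ if and only if $K$ is a translate of $\lambda\Diamond$ for some $\lambda\ge0$. For $n=3$, it admits $K$ if and only if the support function of a translate of $K$ takes one value on all signed sets of sizes one and two, and one value on all those of size three.*

*These conditions are also necessary for $K$ to be admitted by any class $\mathcal C$ that satisfies* (C1) *and has $R(\mathcal C)=R_A$ or $R(\mathcal C)=R_B$, respectively.*

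*Proof.* Sufficiency follows from (2.2), (2.3) and Lemma 4.2. We prove necessity for a class $\mathcal C$ as in the last sentence.

(A) In the coordinates $E_0$, the set $R_A$ consists of the multiples of $e_i-e_j$ $(i,j\in E_0)$. Such a vector is orthogonal to a family of vectors $a_S$ exactly when $i$ and $j$ lie in the same cell of the partition generated by the sets $S$. So the family is flat exactly when its rank is one less than the number of cells.

For crossing $S,T$ take $u_1=a_S$, $u_2=a_T$, $v_1=a_{S\cap T}$ and $v_2=a_{S\cup T}$. These have rank three and four cells. Each $\{u_i,v_j\}$ has rank two and three cells, whereas $\{u_1,u_2\}$ has rank two and four cells. Lemma 4.1 gives (4.3).

(B) Given disjoint nonzero signed sets $X_1,\dots,X_d$, write $(c_1,\dots,c_d)$ for $\sum c_iX_i$. Their span is flat. A hyperplane in it is flat exactly when its equation is $c_i=0$ or $c_i=\pm c_j$. Hence Lemma 4.1 applies to each of the following configurations.

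| | $u_1,\dots,u_k$ | $v_1,v_2$ | spans of the sets $N\setminus\{u_i,v_j\}$ | span of the $u_i$ |
|---|---|---|---|---|
| I | $(1,1,0)$, $(-1,0,1)$ | $(0,1,0)$, $(0,0,1)$ | $c_3=0$; $c_1=c_2$; $c_1=-c_3$; $c_2=0$ | $c_2=c_1+c_3$ |
| II | $(2,2,0)$, $(1,-1,1)$ | $(2,0,0)$, $(1,1,1)$ | $c_3=0$; $c_1=c_2$; $c_2=-c_3$; $c_1=c_3$ | $c_1=c_2+2c_3$ |
| III | $(1,-1,1,1)$, $(1,1,-1,1)$, $(1,1,1,-1)$ | $(2,0,0,0)$, $(1,1,1,1)$ | $c_1=c_i$; $c_i=-c_j$ (distinct $i,j\ge2$) | $c_1=c_2+c_3+c_4$ |

Let $X,Y,Z$ be disjoint and nonzero. Configuration I, applied to $(X,Y,Z)$ and $(-X,Y,Z)$, gives
$$h(Y+X)+h(Z-X)\le h(Y)+h(Z),\qquad h(Y-X)+h(Z+X)\le h(Y)+h(Z).$$
Convexity gives $h(Y+X)+h(Y-X)\ge2h(Y)$ and $h(Z+X)+h(Z-X)\ge2h(Z)$. Comparing the sums, we see that all four inequalities are equalities. Hence
$$h(Y+X)-h(Y)=h(Y)-h(Y-X)=h(Z+X)-h(Z).\tag{4.4}$$

Since $n\ge3$, it follows that $t(i)=h(Z+e_i)-h(Z)$ is the same for all $Z=\pm e_j$ with $j\ne i$. Replace $K$ by $K-t$, which does not affect (4.1). Then (4.4) gives $h(Y\pm e_i)=h(Y)$ whenever $Y(i)=0$ and $1\le|Y|\le n-2$. Therefore $h$ has a single value $\lambda$ on all signed sets of sizes $1,\dots,n-1$.

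Now apply configuration II to $(X,Y,Z)$ with $|Y|=1$ and $|X+Y+Z|=n$. It gives $h(X-Y+Z)\le h(X+Y+Z)$. Since $Y$ may be replaced by $-Y$, the function $h$ has a single value $\mu$ on the signed sets of size $n$. Convexity gives $\mu\ge\lambda$. This settles the case $n=3$.

For $n\ge4$, apply configuration III to four signed sets whose supports partition $E$. It gives $3\mu\le2\lambda+\mu$, so $\mu=\lambda$. Thus $K\subseteq\lambda\Diamond$. The equations $h(\pm e_i)=\lambda$ then force $\pm\lambda e_i\in K$, and $K=\lambda\Diamond$. $\square$

The exception for $n=3$ does occur. The convex hull of $\Diamond\cup[-\frac12,\frac12]^3$ has $\lambda=1$ and $\mu=\frac32$.

Our main theorem is the following.

**Theorem 4.5.** *Let $n\ge3$, and let $K$ be a compact convex set with nonempty interior. Suppose that $\mathcal C$ is box-closed and connected and admits $K$. After one scaling is applied to both $\mathcal C$ and $K$, one of the following holds.*

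(1) *$R(\mathcal C)=R_A$, and $K$ satisfies* (4.3).

(2) *$R(\mathcal C)=R_B$, and $K$ is as in Theorem* 4.4(B). *In particular, $K$ is an $\ell_1$ ball if $n\ge4$.*

(3) *$R(\mathcal C)=R_{\mathbb F}$ for a subfield $\mathbb F$ of $\mathbb R$.*

*No scaling is needed if $R(\mathcal C)\supseteq R_A$. Conversely, for each pair $(R,K)$ in* (1)–(3), *the class $\mathcal P(R)$ is box-closed and admits $K$.*

*Proof.* The converse follows from Lemma 3.1, Theorem 4.4 and (2.3). For the direct statement, scale as in Theorem 3.2. Since $K$ has nonempty interior, its width $\beta(a)=h(a)+h(-a)$ is positive for every $a\ne0$.

Suppose that Theorem 3.2(a) holds. For distinct $i,j,k$ and $\gamma\in\Gamma$ take
$$u_1=\gamma e_i+e_j,\qquad u_2=-\gamma e_i-e_k,\qquad v_1=e_j,\qquad v_2=-e_k.$$
The space $N^\perp$ is spanned by the other unit vectors. The complements of $\{u_1,v_1\}$, $\{u_1,v_2\}$, $\{u_2,v_1\}$ and $\{u_2,v_2\}$ are obtained from it by adjoining $e_k$, $e_i-\gamma e_j$, $e_i-\gamma e_k$ and $e_j$, respectively. So these sets are flat. Every vector of $\{u_1,u_2\}^\perp\setminus N^\perp$ is nonzero at $i$, $j$ and $k$, so $\{u_1,u_2\}$ is not flat. Lemma 4.1 gives
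$$h(\gamma e_i+e_j)+h(-\gamma e_i-e_k)\le h(e_j)+h(-e_k).\tag{4.5}$$
By the subadditivity of $h$, this implies $|\gamma|\,\beta(e_i)\le\beta(e_j)+\beta(e_k)$. Thus the group $\Gamma$ is bounded, so it is $\{1\}$ or $\{\pm1\}$. Theorem 4.4 now gives (1) or (2).

Suppose that Theorem 3.2(b) holds and that some $r\in\mathbb F^E$ is not in $R(\mathcal C)$. Then $r$ has no zero component. Put $v_1=r(2)e_1$, $v_2=-r(1)e_2$ and $v=v_1+v_2$. Extend $v$ to a basis $v,y,z_1,\dots,z_{n-3}$ of $r^\perp$ consisting of vectors of $\mathbb F^E$. For a positive integer $M$ put
$$u_1=v+My,\qquad u_2=-My.$$
The vectors $u_1,u_2,z_1,\dots,z_{n-3}$ form a basis of $r^\perp$, which does not contain $v_1$. This gives the linear independence and condition (ii) in Lemma 4.1.

Each set in condition (i) lies in $\mathbb F^E$ and contains $v_1$ or $v_2$. Its complement is therefore spanned by vectors of $\mathbb F^E$ with a zero component, so the set is flat. Hence
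$$M\beta(y)-h(-v)\le h(u_1)+h(u_2)\le h(v_1)+h(v_2).$$
This is false for large $M$. Therefore (3) holds. $\square$

In particular, the bisubmodular polytopes are maximal in the following sense.

**Corollary 4.6.** *Let $n\ge3$. Suppose that a box-closed class $\mathcal C$ properly contains the class of bisubmodular polytopes and admits some $K$ with nonempty interior. Then every nonzero rational vector is an edge direction of $\mathcal C$, and $\mathcal C$ contains every rational polytope lying in a coordinate hyperplane.*

*Proof.* We have $R(\mathcal C)\supsetneq R_B$. So $\mathcal C$ is connected, and Theorem 4.5(3) holds without scaling. Since $\mathbb Q\subseteq\mathbb F$, Lemma 3.3 completes the proof. $\square$

For the truncation of [12] itself we obtain a characterization of bisubmodularity.

**Corollary 4.7.** *Let $n\ge3$, and let $\mathcal C$ be a connected box-closed class that admits $\Diamond$. Then either every member of $\mathcal C$ is a bisubmodular polytope, or $R(\mathcal C)$ is dense in $\mathbb R^E$.*

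*Proof.* In case (3) of Theorem 4.5 the set $R(\mathcal C)$ is dense. In cases (1) and (2), the scaled ball has support function $h(a)=\max_id_i|a(i)|$, where the $d_i$ are the absolute values of the scaling factors. Inequality (4.5) with $\gamma=1$ reads
$$\max\{d_i,d_j\}+\max\{d_i,d_k\}\le d_j+d_k.$$
So $d_i\le d_j$ for all $i\neq j$, and all the $d_i$ are equal. Such a scaling preserves $R_B$. $\square$

**Remark 4.8.** Neither operation suffices alone. The polybasic polytopes [10] are box-closed by Lemma 3.1, although by Theorem 4.5 they admit no $K$ with nonempty interior when $n\ge3$.

In the other direction, let $\mathcal C$ consist of the sums of a box and a possibly degenerate segment parallel to $(1,\dots,1)$. This class satisfies (C1). With the convention $x(0)=0$ in this example, its members are given by
$$x(i)-x(j)\le b(i)-c(j)\qquad(i,j\in E_0,\ i\ne j),$$
where $c\le b$. Truncation by $\Diamond$ lowers every $b(i)$ by one. If the result is nonempty, then the new $b$ has $b(k)<c(k)$ for at most one $k$. When there is such a $k$, the inequalities not involving $k$ are redundant, and the others define a parallelotope in $\mathcal C$. So $\mathcal C$ admits $\Diamond$, yet for $n\ge3$ it satisfies neither alternative of Corollary 4.7.

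## 5 The Dilworth Truncation for Other Root Systems

In this section we drop (C2). Let $\Phi$ be an irreducible, not necessarily crystallographic, root system spanning $\mathbb R^n$, and let $W$ be its reflection group. We use the classification and the standard coordinates of root systems (see [13]). Write $\mathcal P(\Phi)$ for the class of polytopes whose edges are parallel to roots. These are the *generalized Coxeter permutahedra* of [2], and they satisfy (C1).

**Theorem 5.1.** *Let $\Phi$ be irreducible of rank $n\ge3$. The class $\mathcal P(\Phi)$ admits a compact convex set with more than one point if and only if $\Phi$ is of type $A_n$, $B_n$ or $C_n$.*

*Proof.* In these three types the class is linearly isomorphic to $\mathcal P(R_A)$ or $\mathcal P(R_B)$. Both admit $\Diamond$ by Theorem 4.4.

Let $\Phi$ be of another type, and suppose that $\mathcal P(\Phi)$ admits a set $K$ with more than one point. Define
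$$q(a)=\sum_{w\in W}h(wa).$$
This is the support function of a $W$-invariant compact convex set with more than one point. By irreducibility, the orbit of a nonzero point spans $\mathbb R^n$ and has barycenter $0$. So $q(a)>0$ for all $a\ne0$.

The hypotheses of Lemma 4.1 are preserved by $W$. Hence (4.1) holds for $q$ whenever those hypotheses hold. We derive a contradiction in each type.

*Types $D_n$ $(n\ge4)$, $E_6$, $E_7$ and $E_8$.* The Dynkin diagram consists of a branch node and three arms with $m_1,m_2,m_3\ge1$ further nodes, where
$$\frac1{m_1+1}+\frac1{m_2+1}+\frac1{m_3+1}>1.\tag{5.1}$$
Let $\xi_i>0$ be the value of $q$ on the fundamental weight of the end node of arm $i$.

Put $d=m_1$. Number the nodes of the first arm $1,\dots,d$ starting from its end, and give the branch node the number $d+1$. Let $\alpha_i$ and $\omega_i$ be the corresponding simple roots and fundamental weights, with $\langle\alpha_i,\alpha_i\rangle=2$. Let $v_1,v_2$ be the fundamental weights of the other two neighbors of the branch node. Define
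$$u_1=\omega_1,\qquad u_i=\omega_i-\omega_{i-1}\ \ (2\le i\le d+1),\qquad u_{d+2}=v_1+v_2-\omega_{d+1}.$$
The $u_i$ sum to $v_1+v_2$, and together with $v_1$ they are independent.

Each simple root is twice its own fundamental weight minus the weights of its neighbors. So $u_i-u_{i+1}=\alpha_i$. The reflection in $\alpha_i$ exchanges $u_i$ and $u_{i+1}$ and fixes the other members of $N$.

The sets $N$ and $N\setminus\{u_{d+2},v_j\}$ have the same spans as sets of fundamental weights, so they are flat. By the reflections, every $N\setminus\{u_i,v_j\}$ is flat. The coefficients of a root in the simple roots all have the same sign, so a root orthogonal to $v_1+v_2$ is orthogonal to both $v_1$ and $v_2$. Thus every root orthogonal to all the $u_i$ lies in the smaller space $N^\perp$, and the set of the $u_i$ is not flat. Hence
$$(m_1+2)\xi_1\le q(v_1)+q(v_2).$$

Since $\omega_d=u_1+\dots+u_d$, we have $q(\omega_d)\le m_1\xi_1$. The same argument on the other arms gives $q(v_1)+q(v_2)\le m_2\xi_2+m_3\xi_3$. With $\Xi=\sum_im_i\xi_i$ we obtain $2(m_1+1)\xi_1\le\Xi$, and likewise for the other two arms. By (5.1),
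$$\Xi\le\frac\Xi2\sum_{i=1}^3\frac{m_i}{m_i+1}<\Xi,$$
a contradiction.

*Type $F_4$.* The roots are $\pm e_i$, $\pm e_i\pm e_j$ and $\frac12(\pm1,\pm1,\pm1,\pm1)$. Use configuration II from the proof of Theorem 4.4 with $X_i=e_i$ $(i=1,2,3)$. Condition (i) holds because $F_4$ contains $B_4$. Condition (ii) holds because the first three components of a root are never a nonzero multiple of $(1,-1,-2)$. Since $q(u_2)=q(v_2)$, we get
$$q(e_1+e_2)\le q(e_1).$$

The similarity
$$x\mapsto(x(1)+x(2),\ x(1)-x(2),\ x(3)+x(4),\ x(3)-x(4))$$
permutes the lines spanned by the roots. So the image of this configuration also satisfies the hypotheses of Lemma 4.1. The image is $u_1=4e_1$, $u_2=(0,2,1,1)$, $v_1=2(e_1+e_2)$, $v_2=(2,0,1,1)$, and it gives
$$2q(e_1)\le q(e_1+e_2).$$
The two inequalities contradict $q(e_1)>0$.

*Types $H_3$ and $H_4$.* Let $\tau=(1+\sqrt5)/2$. The roots of $H_4$ are $\pm2e_i$, $(\pm1,\pm1,\pm1,\pm1)$ and the even permutations of $(\pm\tau,\pm1,\pm\tau^{-1},0)$. Those with last component zero form $H_3$. Its group is the symmetry group of the icosahedron whose vertices are the cyclic shifts of $(0,\pm1,\pm\tau)$. We work in this copy of $\mathbb R^3$. In type $H_4$ every orthogonal complement below also contains the root $2e_4$.

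Take the vertices
$$p_1=(0,1,\tau),\qquad p_2=(0,-1,\tau),\qquad p_3=(\tau,0,1),\qquad p_4=(-\tau,0,1),$$
and put
$$u_1=p_2+p_3,\qquad u_2=p_4,\qquad v_1=\tau^{-1}p_1,\qquad v_2=\tau p_2.$$
Then $u_1+u_2=v_1+v_2=(0,-1,\tau+2)$, and $u_1,u_2,v_1$ are independent. The pairs $\{u_1,v_1\}$, $\{u_1,v_2\}$, $\{u_2,v_1\}$ and $\{u_2,v_2\}$ are orthogonal, respectively, to the roots
$$(-\tau,-1,\tau^{-1}),\qquad(-\tau^{-1},\tau,1),\qquad(-\tau^{-1},\tau,-1),\qquad(\tau^{-1},\tau,1).$$
So (i) holds. The normal of $\{u_1,u_2\}$ in $\mathbb R^3$ is $(1,3\tau+1,\tau)$. The ratio of two nonzero components of a root has absolute value at most $\tau^2<3\tau+1$, so (ii) holds.

Let $\xi>0$ be the value of $q$ on the vertices of the icosahedron. We obtain
$$q(p_2+p_3)+\xi\le(\tau^{-1}+\tau)\xi=\sqrt5\,\xi.$$
On the other hand, the average of $p_2+p_3$ over the five rotations of the icosahedron about $p_2$ is $(1+1/\sqrt5)p_2$. Convexity gives $q(p_2+p_3)\ge(1+1/\sqrt5)\xi$. Hence $2+1/\sqrt5\le\sqrt5$, which is false. $\square$

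**Remark 5.2.** Theorems 4.4 and 5.1 together list every compact convex set admitted by $\mathcal P(\Phi)$ for irreducible $\Phi$ of rank at least three. Without (C2), we have not classified the finite direction sets other than root systems whose polytopes admit a set with nonempty interior. Remark 4.8 shows that such direction sets exist.
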